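# The Price of Choosing Ancestral Edges Before Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Bayesian network with deterministic variables, the best triangulations can lie beyond the reach of vertex elimination. Bartels and Bilmes proposed adding *ancestral edges* to the moral graph first and then eliminating as usual, and they noted that this does not reach every ancestral triangulation. We determine how much is lost. Suppose that all cardinalities are at most $q$ and that some triangulation has clique state spaces at most $S$. Then some choice of pre-triangulation ancestral edges and elimination order has clique state spaces at most $S^{\rho(q)}$, whatever the size of the network. The best possible exponent is
$$\rho(q)=(1+o(1))\,\frac{\log\log q}{\log\log\log q}.$$
The loss is therefore polynomial for bounded cardinalities and superpolynomial in general. In contrast, removing deterministic variables and triangulating conventionally has worst-case exponent $\Theta(\log n)$ on $n$ variables, even when they are binary.

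## 1 INTRODUCTION

The cost of junction tree inference is governed by the number of joint values that must be enumerated in each clique. A deterministic variable adds nothing to this number when its parents are in the same clique, so a clique can become cheaper by becoming larger. Bartels and Bilmes [2, 3] measure cliques as follows.

**Definition 1.** *A variable is **determined** in a set $X$ if it is deterministic and $X$ contains it and all its parents. The other members of $X$ are **free** in $X$. These two sets are written $\det(X)$ and $\mathrm{fr}(X)$. The **state space** of $X$ is $S(X)=\prod_{v\in \mathrm{fr}(X)}|v|$, where $|v|$ is the cardinality of $v$.*

They show that under this measure every elimination order can be far from optimal. Their remedy is to add ancestral edges, which join a parent of a deterministic variable to a neighbor of that variable. Their optimality theorem uses edges that are ancestral in the *finished* triangulation. Their four heuristics use only *pre-triangulation* ancestral edges, which can be derived from the moral graph before elimination begins. The restriction is convenient, since any existing elimination routine can be used unchanged. They point out that it omits pairs that become ancestral only through fill-in.

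This raises the question of whether the restricted search space always contains a good triangulation. We know of no earlier bound on its loss. We prove an upper bound that does not depend on the number of variables (Section 4), and a lower bound that matches it, including the leading constant (Section 5). Simpler ways of preparing a graph for elimination have no such guarantee (Section 3).

Other width measures that exploit functional dependence include closure tree-width [1] and causal treewidth [5]. They do not address which cliques elimination can produce. Jegelka and Bilmes [8] observed that $\log S$ is submodular, and we use this throughout. One of our lemmas adapts the closure arguments for Hrushovski's predimension functions [6, 7], which have the same form as $\log S$.

## 2 BACKGROUND

Logarithms are base 2 unless marked. A network is a directed acyclic graph on a set $V$ of $n$ variables, each of cardinality at least 2. Variables without parents are stochastic. The **family** of a variable consists of it and its parents, and every family is a clique of the **moral graph** $G$. We write $N(X)$ for the neighbors of $X$ in $G$ outside $X$, and $N[X]=X\cup N(X)$.

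The **weight** of a variable is $w(v)=\log|v|\ge1$, and weights of sets are sums. The **cost** of a set is $\kappa(X)=w(\mathrm{fr}(X))=\log S(X)$. For any nonnegative weights $c$, the function
$$c(\mathrm{fr}(X))=c(X)-\sum_{d\text{ deterministic}}c(d)\,\mathbf 1[\text{the family of }d\text{ lies in }X] \tag{1}$$
is submodular, because each indicator is supermodular.

The **width** of a triangulation is the largest cost of a maximal clique. The **optimal width** $k\ge1$ is the least width of a triangulation of $G$. A **tree decomposition** is a tree of vertex sets, called **bags**, that cover all vertices and edges, such that the bags containing any one vertex form a subtree. A junction tree is a tree decomposition. Conversely, completing the bags of a tree decomposition gives a triangulation whose maximal cliques are bags. Hence $k$ is also the least possible maximum bag cost.

**Eliminating** a vertex joins its remaining neighbors and deletes it. The **elimination graph** of an order is the original graph together with all the edges so added. Let $K(y)$ consist of $y$ and its later neighbors in the elimination graph. Every maximal clique equals $K(y)$ for its first vertex $y$.

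**Theorem 2** ([9, Lemma 4]). *Fix an elimination order of a graph $G'$. Let $M$ be the component containing $y$ in the subgraph of $G'$ induced by $y$ and the earlier vertices. Then $K(y)=\{y\}\cup N_{G'}(M)$.*

An **ancestral step** in a supergraph of $G$ joins a parent of a deterministic variable $d$ to another neighbor of $d$. Let $G^+$ be the result of applying these steps to $G$ until nothing changes. Its new edges are the **pre-triangulation ancestral edges**. A set of edges is **derivable** if it can be added to $G$ one ancestral step at a time.

**Definition 3.** *The width $k_{\rm pre}$ is the least width of an elimination graph of $G+A$, over all sets $A$ of pre-triangulation ancestral edges and all orders. The exponent $\rho(q)$ is the supremum of $k_{\rm pre}/k$ over all networks with cardinalities at most $q$.*

Our upper bound uses a derivable set and our lower bound allows any set. The results are therefore the same if $A$ is required to be derivable.

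## 3 SIMPLER STRATEGIES

Using no ancestral edges gives an unbounded exponent, even for binary variables. Take a root $g$ with deterministic children $d_1,\dots,d_m$, further roots $c_1,\dots,c_m$, and a stochastic child for each pair $d_i,c_j$. The bags $\{g,d_1,\dots,d_m,c_j\}$ and the families of these children show that $k\le3$. Now consider the first $d_i$ or $c_j$ to be eliminated. If it is $d_i$, its clique contains every $c_j$. If it is $c_j$, its clique contains every $d_i$, and by Theorem 2 the vertex $c_j$ is never joined to $g$. Either way the width is at least $m$.

Using all the edges, which is the *all-extra* heuristic of [2], also gives an unbounded exponent. Let $x_1,\dots,x_m$ be binary roots, let $d_1$ be a binary function of $x_1$, and let $d_i$ be a binary function of $d_{i-1}$ and $x_i$. Then $k\le2$, but the roots form a clique of $G^+$.

A third strategy, mentioned in [2], is to remove some deterministic variables, connecting their parents directly to their children. The reduced network is then triangulated conventionally, with every surviving variable counted in full. Let $k_{\rm rem}$ be the least maximum clique weight obtainable in this way. The proofs of the next theorem and all later ones are in the Appendix.

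**Theorem 4.** *Every network has $k_{\rm rem}\le k(1+\log n)$. There are arbitrarily large binary networks of in-degree 2 with $k\le3$ and $k_{\rm rem}\ge\frac12\log n-O(1)$.*

## 4 ELIMINATION WITH PRE-TRIANGULATION EDGES

Choosing ancestral edges individually removes the dependence on $n$.

**Theorem 5.** *Let all cardinalities be at most $q$, and put $\omega=\min(k,\log q)$. For every integer $b\ge2$ and every $0<\varepsilon\le1$, there are a derivable set $A$ and an elimination graph of $G+A$ of width at most*
$$k\left[(1+\varepsilon)^2\left(6+\log_b\frac{32\,\omega}{\varepsilon^2}\right)+\frac{16b}{\varepsilon}\right].$$
*In particular, $\rho(2)\le76$.*

The difficulty is that a variable may be free low in an optimal junction tree and yet have to be determined higher up. To bring its ancestors into the higher clique, we join them to a vertex eliminated below it, called an **anchor**. The cliques in between must then carry those ancestors.

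We work through the tree in stages. The ancestors carried for one stage cost about $k$ in total, however many anchors it has. Each stage covers the part of the tree that holds many earlier anchors, as in a heavy path decomposition [11] with several heavy branches. The anchors of a stage therefore thin out geometrically along every branch. Once few remain, it is cheaper to postpone their elimination than to go on carrying their ancestors.

Put $\lambda=1+\varepsilon$ and $a=3+\lfloor\log_b(32\omega/\varepsilon^2)\rfloor$. For $X\subseteq J$, let $\langle X\rangle_J$ be the smallest superset of $X$ that contains the parents of each of its members in $\det(J)$. This operation commutes with unions, and
$$\langle X\rangle_J\subseteq J,\qquad \mathrm{fr}(\langle X\rangle_J)\subseteq \mathrm{fr}(J). \tag{2}$$

Fix a rooted tree decomposition $T$ of $G$ with bag costs at most $k$. Write $T_t$ for the subtree at $t$ and $t^-$ for the parent of $t$. A call of Algorithm 1 receives:

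- a nonempty set $C$ that is connected in $G$;
- a set $I\supseteq N(C)$ disjoint from $C$;
- a node $x$ and bags $B_t$ for $t\in T_x$ which, with $I$ as an extra top bag $x^-$, form a tree decomposition of $G[I\cup C]$.

We start with one call for each component $C$ of $G$, with $I=\emptyset$, with $x$ the root, and with the bags of $T$ restricted to $C$.

Calls record their anchors by placing **tokens** on nodes of $T$. In a given call, the tokens of **age** $i\ge1$ are those placed by its $i$-th ancestor call that lie on $T_x$. Each has **mass** $b^i$, and $\mu$ denotes the total mass.

**Algorithm 1** addAndOrder

1. *Promote.* For each token of age $a$ whose anchor $h$ is in $C$, insert $h$ into every bag on the path from the token to $x$.
2. *Close.* Replace each $B_t$ by the largest set of minimum cost between $B_t$ and $I\cup C$. Leave $I$ unchanged. Let $Y_t\subseteq C$ be the set of vertices whose highest bag is now $B_t$.
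3. *Select.* Let $\Phi$ consist of $x$ and all $t\in T_x$ such that $T_t$ carries mass greater than $\mu/(2b)$.
4. *Smooth.* Put $I_{x^-}=I$. Going down $\Phi$, let $I_t$ minimize $\kappa(X)+\varepsilon\,w(\mathrm{fr}(X)\cap\det(I_{t^-}))$ over $B_t\subseteq X\subseteq I_{t^-}\cup B_t$.
5. *Anchor.* Put $Z=\langle N(C)\rangle_I$. For each $v\in Z\cap\det(I)\cap\bigcup_{t\in\Phi}\mathrm{fr}(I_t)$, choose an anchor $h\in C$ with $v\in R^*(h):=\langle N(h)\cap I\rangle_I$. Join $h$ to all of $R^*(h)$, and place a token on a node whose bag contains $h$.
6. *Recurse.* Each component $C'$ of $G[C\setminus\bigcup_{t\in\Phi}Y_t]$ has all its bags in one subtree $T_z$ with $z\notin\Phi$ and $t=z^-\in\Phi$. Call the algorithm on $C'$, $I_t$, $z$ and the bags $B_u\cap(B_t\cup C')$, $u\in T_z$.
7. *Order.* Visit $\Phi$ from the leaves up. Append each $Y_t$ to the elimination order, with children in the network before their parents. For $y\in Y_t$, let $P_y$ be $I_t$ without the vertices that precede $y$. Join $y$ to all other vertices of $R(y):=\langle N[y]\cap P_y\rangle_{P_y}$.

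The set $A$ consists of the new edges from steps 5 and 7. All of them are added to $G$ before any vertex is eliminated.

## 5 A MATCHING LOWER BOUND

The cost of carrying ancestors cannot be avoided. The networks in the next theorem are built on a tree of depth $L$. Each level forces most leaves to carry ancestors of weight nearly $k$, and the leaves are too heavy and too numerous to be postponed.

**Theorem 6.** *For every integer $r\ge3$ there is an integer $\Delta$ with the following property. For $L\ge1$ put $D=8r^5\Delta L$ and $\beta=2r\Delta D^{L-1}$. There is a network of in-degree 2, with $O(r\Delta LD^L)$ variables and cardinalities at most $2^\beta$, such that*
$$\beta\le k\le(r+1)\beta\qquad\text{and}\qquad k_{\rm pre}\ge(r-2)\beta L .$$
*Each deterministic variable has a single parent and has no more values than that parent.*

Theorems 5 and 6 together give the main result.

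**Theorem 7.** *The exponent $\rho(q)$ is finite for every $q$, and as $q\to\infty$,*
$$\rho(q)=(1+o(1))\frac{\log\log q}{\log\log\log q}.$$
*For unrestricted cardinalities, $k_{\rm pre}\le(1+o(1))\,k\log k/\log\log k$ as $k\to\infty$, and a sequence of networks attains this bound asymptotically.*

The measure used in [2] is the total state space, summed over maximal cliques. A triangulation has at most $n$ maximal cliques, so the optimal total $S_{\rm opt}$ lies between $2^k$ and $n2^k$. Pre-triangulation edges thus always achieve a total of at most $n\,S_{\rm opt}^{\rho(q)}$. For fixed $r$ the networks of Theorem 6 have $n=2^{o(k)}$, so the exponent is asymptotically best possible for this measure too.

## 6 CONCLUSION

Fixing ancestral edges before elimination raises the optimal clique state space to a power that depends only on the largest cardinality, and we have found that power asymptotically. For bounded cardinalities, the space searched by the heuristics of [2] always contains a triangulation that is polynomial in the optimum. For unrestricted cardinalities it need not, however the edges and the order are chosen.

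These results describe the search space. Algorithm 1 starts from a given decomposition, so it is not a method for finding an optimal one. We have not optimized the constant 76, and the exact value of $\rho(2)$ remains open.

## A APPENDIX

*Proof of Theorem 4.* The upper bound uses recursive separation, as in [4]. Take an optimal junction tree, which has at most $n$ bags. Delete a centroid and recurse on the remaining subtrees. This arranges the bags in a hierarchy with at most $1+\log n$ levels. Among the bags containing $v$ there is one, $Q(v)$, that is an ancestor of all the others in the hierarchy. Remove $v$ exactly when $v\in\det(Q(v))$.

For a bag $Q$, let $X_Q$ be the set of $v$ such that $Q(v)$ is $Q$ or an ancestor of $Q$. This set contains $Q$ and the parents of each of its removed members. Hence every family of the reduced network lies in some $X_Q$. The surviving parts of the sets $X_Q$ form a tree decomposition on the hierarchy. Each level contributes weight at most $k$ to each of them.

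For the lower bound, we define a gadget $\mathcal G_L(z)$ attached to a variable $z$. Its *core* consists of $z$, a new root $x$, and $L$ blocks. Block $i$ is a chain of two-parent deterministic variables that combines $z$, $x$ and all variables of the earlier blocks, one at a time. Let $z_i$ be its last variable. The core has $2^L+1$ variables. Give every two of them a common stochastic child, and attach $\mathcal G_{L-i}(z_i)$ for each $i$.

A root $z$ with $\mathcal G_L(z)$ attached has $O(4^L)$ variables. The cores and the families of the common children show that $k\le3$.

Fix a set of removed variables. Put $\sigma(v)=\{v\}$ if $v$ survives, and otherwise let $\sigma(v)$ be the union of $\sigma$ over the parents of $v$. We show by induction that $\mathcal G_L(z)$ gives a clique of size at least $|\sigma(z)|+L$ in the reduced moral graph. The common children make the union of $\sigma$ over the core a clique. If every block has a survivor, this clique is large enough. Otherwise let $i$ be the first block without one. Then $\sigma(z_i)$ contains $\sigma(z)$, $x$ and $i-1$ further survivors, and we apply the induction hypothesis to $\mathcal G_{L-i}(z_i)$. □

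Fix $U\subseteq V$. For $X\subseteq U$, let $\mathrm{cl}(X)$ be the largest set of minimum cost between $X$ and $U$. It exists because, by submodularity, a union of minimizers is a minimizer.

**Lemma 8.** *(a) Applying $\mathrm{cl}$ to every bag of a tree decomposition of $G[U]$ gives a tree decomposition. (b) If $Q$ is the closure of a set and $C'$ is a component of $G[U\setminus Q]$, then $\kappa(X\cap(Q\cup C'))\le\kappa(X)$ for all $X\subseteq U$.*

*Proof.* Closure is monotone. Indeed, if $X\subseteq X'$, then $\kappa(\mathrm{cl}X\cap \mathrm{cl}X')\ge\kappa(\mathrm{cl}X)$. Hence $\kappa(\mathrm{cl}X\cup \mathrm{cl}X')\le\kappa(\mathrm{cl}X')$, and so $\mathrm{cl}X\subseteq \mathrm{cl}X'$.

Suppose that $U_1\cup U_2=U$, that $U_1\cap U_2=Q$, and that no edge joins $U_1\setminus Q$ to $U_2\setminus Q$. Every family in $U$ lies in $U_1$ or in $U_2$, so (1) gives
$$\kappa(X)=\kappa(X\cap U_1)+\kappa(X\cap U_2)-\kappa(Q)\qquad(Q\subseteq X\subseteq U). \tag{3}$$

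(a) By (3), both $\mathrm{cl}(Q)\cap U_1$ and $\mathrm{cl}(U_2)\cap U_1$ equal the largest minimizer between $Q$ and $U_1$. The same holds with the indices exchanged. Therefore $\mathrm{cl}(U_1)\cap \mathrm{cl}(U_2)\subseteq \mathrm{cl}(Q)$. If a bag $Q$ lies between bags $Q_1$ and $Q_2$, we can choose $U_1\supseteq Q_1$ and $U_2\supseteq Q_2$. Monotonicity then gives $\mathrm{cl}(Q_1)\cap \mathrm{cl}(Q_2)\subseteq \mathrm{cl}(Q)$.

(b) Take $U_1=Q\cup C'$ and $U_2=U\setminus C'$. No superset of $Q$ in $U$ is cheaper than $Q$, so (3) gives $\kappa(X\cup U_1)\ge\kappa(U_1)$. Submodularity gives $\kappa(X\cap U_1)\le\kappa(X)$. □

**Lemma 9.** *Let $I_0,I_1,\dots,I_m$ be the sets of step 4 along a downward path in $\Phi\cup\{x^-\}$. Then $\det(I_0)\cap\bigcup_i\mathrm{fr}(I_i)$ has weight at most $\lambda\kappa(I_0)/\varepsilon$.*

*Proof.* Step 4 gives $I_t\subseteq I_{t^-}\cup Y_t$, so $Y_t$ misses the sets chosen above $t$. Hence the sets $X_i=I_0\cap I_i$ satisfy $X_i=X_{i-1}\cap I_i$.

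The function $\pi_i$ minimized by $I_i$ charges a free variable $\lambda w(v)$ if $v\in\det(I_{i-1})$, and $w(v)$ otherwise. It is submodular by (1). Since $I_i\cup X_{i-1}$ is a candidate in the minimization, $\pi_i(X_i)\le\pi_i(X_{i-1})$.

A free variable of $X_{i-1}$ either stays free in $X_i$ or leaves for good. So the charge of $E_i=\mathrm{fr}(X_i)\setminus \mathrm{fr}(X_{i-1})$ is at most that of $F_i=\mathrm{fr}(X_{i-1})\setminus X_i$. The charge of $E_i$ is $\lambda w(E_i)$, because $E_i\subseteq\det(X_{i-1})\subseteq\det(I_{i-1})$.

A variable of $F_i\cap \mathrm{fr}(I_0)$ is charged at most $\lambda w(v)$. Any other variable of $F_i$ lies in an earlier $E_j$ and is free in $I_{i-1}$, so it is charged $w(v)$. The sets $F_i$ are disjoint. With $W=\sum_iw(E_i)$, summing over $i$ gives $\lambda W\le\lambda\kappa(I_0)+W$. The set in the statement is contained in $\bigcup_iE_i$. □

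**Lemma 10.** *Put $\tau=16bk/\varepsilon$. Every call receives a valid input and satisfies the following.*

*(a) The sets $I$ and $I_t$, $t\in\Phi$, have cost at most $\lambda^2k$.*

*(b) For $s\in\Phi\cup\{x^-\}$, the variables of $\det(I_s)$ that are free in some $I_t$ with $t\in\Phi$ below $s$ have total weight at most $\tau$.*

*(c) If $C$ contains an anchor of the $i$-th ancestor call, then $i\le a$.*

*Proof.* We use induction down the recursion. The hypotheses on entry are a valid input, statement (c), and the following:

- $\mu\le2b\tau$ and $\kappa(I)\le\lambda^2k$;
- each anchor of an ancestor call that lies in $C$ has its token on a node of $T_x$ whose bag contains it;
- $\kappa(B_t)$ is at most $k$ plus the weights of the anchors of the tokens of age greater than $a$ on $T_t$.

They hold for the first calls.

Step 1 preserves the tree decomposition, and inserting $h$ raises a cost by at most $w(h)$. Step 2 raises no cost. It also preserves the decomposition: apply Lemma 8(a) with $U=I\cup C$, and then shrink the top bag, which is a leaf, back to $I$.

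The bound on $\kappa(B_t)$ now holds with the tokens of age at least $a$. Their number is at most
$$\frac{2b\tau}{b^a}=\frac{32b^2k}{\varepsilon b^a}<\frac{\varepsilon k}{\omega}.$$
If $\omega=k$ there are none, and otherwise each anchor weighs at most $\omega$. Thus $\kappa(B_t)\le\lambda k$. Comparing $I_t$ with the candidate $B_t$ gives (a).

The set $\Phi$ is a subtree containing $x$ with at most $2b$ leaves. By Lemma 9, each path to a leaf contributes at most $\lambda^3k/\varepsilon\le8k/\varepsilon$ to the weight in (b). This proves (b). Since weights are at least 1, step 5 places at most $\tau$ tokens.

Consider a component $C'$ in step 6. It is connected and meets no bag of $\Phi$, so its bags lie in one subtree $T_z$, and $N(C')\subseteq B_t$ for $t=z^-$. The new input is therefore valid. By Lemma 8(b), restricting the bags raises no cost. The new mass is at most $b(\mu/(2b)+\tau)\le2b\tau$. An anchor in $C'$ remains in the bag of its token, which must lie in $T_z$. Anchors of age $a$ in $C$ were moved into $Y_x$, so none lies in $C'$. All the hypotheses thus pass to the new call. The recursion ends because $z$ is strictly below $x$. □

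Say that a call **owns** the vertices in its sets $Y_t$, $t\in\Phi$. Then $C$ consists of the vertices owned by the call and its descendants, while the vertices of $I$ are owned by proper ancestors. For an edge added by a call, the earlier end is owned by that call or a descendant, and the later end by that call or an ancestor. This gives:

**(E)** If an edge of $G+A$ has exactly one end in $C$, its other end comes after all of $C$. If the edge is in $A$, it was added by the call, by a descendant, or in step 5 of an ancestor for an anchor in $C$.

A **piece at $t\in\Phi$** is either a vertex $y\in Y_t$ or a component $C'$ of step 6 with $z^-=t$. The pieces partition $C$. The **reach** of a piece is $R(y)$ in the first case and $\langle N(C')\rangle_{I_t}$ in the second. It is a subset of $I_t$. It contains all later neighbors of the piece in $G$, since these lie in $B_t$. Directly from the definitions:

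**(P)** Suppose that $v\in\det(I_t)$ is in the reach of a piece at $t$, and that no member of the family of $v$ precedes the piece. Then the parents of $v$ are in that reach.

**Lemma 11.** *In $G$ together with the edges added by a call and its descendants, the neighborhood of $C$ is exactly $Z=\langle N(C)\rangle_I$.*

*Proof.* We use induction up the recursion. By the induction hypothesis, the neighborhood $W$ is the union of the reaches of all pieces and the sets $R^*(h)$ of this call, with $C$ deleted.

The set $Z\cup C$ contains $N[C]$. We claim that it contains the parents of each of its members $v\in\det(I_t)$. If the family of $v$ meets $C$, it lies in $N[C]$. Otherwise it lies in $I_t\setminus C\subseteq I$, so $v\in Z\cap\det(I)$ and its parents are in $Z$. Hence every reach lies in $Z\cup C$, and $W\subseteq Z$.

Conversely, $N(C)\subseteq W$, so it suffices to show that $W$ contains the parents of each $v\in W\cap\det(I)$. This is clear if $v$ is in $R^*(h)$ for an anchor $h$ of this call. If not, $v$ is in the reach of a piece at some $t$. It lies in $Z$ and was not given an anchor in step 5, so $v\in\det(I_t)$. Its family lies in $I$, so (P) applies. □

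*Proof of Theorem 5.* Steps 5 and 7 join a vertex $y$ to a set $\langle X\rangle_J$ with $X\subseteq N[y]$. Add the missing edges in the order in which this set is generated. Each joins $y$ to a parent of a deterministic neighbor of $y$, so $A$ is derivable.

Fix a call and a vertex $y\in Y_t$, $t\in\Phi$. Let $M$ be the set in Theorem 2 for the graph $G+A$. By (E), $M\subseteq C$. Each component $C'$ of step 6 is connected and precedes $y$, so $M$ is a union of pieces.

All these pieces are at $t$ or below. Indeed, by (E) and Lemma 11, an edge between two pieces has its later end in the reach of the earlier piece. A vertex of $C$ in the reach of a piece at $t'$ lies in $Y_s$, where $s$ is $t'$ or an ancestor of $t'$. So an edge within $C$ that leaves the pieces at or below $t$ ends in $Y_s$ for a proper ancestor $s$ of $t$. That end comes after $y$.

By Theorem 2, (E) and Lemma 11, $K(y)$ is obtained by deleting the vertices that precede $y$ from the union of

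- the reaches of the pieces in $M$, and
- the sets $R^*(h)$ for the anchors $h\in M$ of this call and its ancestors.

Let $v$ be free in $K(y)$. Suppose first that $v$ is in one of these sets $R^*(h)$. That set lies wholly in $K(y)$, so by (2), $v$ is free in the top bag of the call that defined it. By Lemma 10(a) and (c), such variables weigh at most $(a+1)\lambda^2k$ in total.

Otherwise $v$ is in the reach of a piece of $M$ at some $t'$ equal to or below $t$. The vertices of $I_{t'}\setminus I_t$ precede $y$, so $v\in P_y$. If $v$ were determined in both $P_y$ and $I_{t'}$, then (P) would put its parents in $K(y)$. Hence
$$v\in \mathrm{fr}(P_y)\qquad\text{or}\qquad v\in\det(I_t)\cap \mathrm{fr}(I_{t'}).$$
Variables of the second kind weigh at most $\tau$, by Lemma 10(b).

For the first kind, suppose that $v\in \mathrm{fr}(P_y)\cap\det(I_t)$. Then $v$ has a parent in $Y_t$ that precedes $y$. Within $Y_t$ children precede parents, so $v\notin Y_t$. Thus $v\in I_{t^-}$, and $v$ is free there because $I_{t^-}$ misses $Y_t$. This shows that $\mathrm{fr}(P_y)\subseteq \mathrm{fr}(I_t)\cup \mathrm{fr}(I_{t^-})$, which has weight at most $2\lambda^2k$.

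Altogether $\kappa(K(y))\le(a+3)\lambda^2k+\tau$, which gives the stated bound. For $q=2$ we have $\omega=1$, and the choice $b=2$, $\varepsilon=1$ gives $76k$. □

The lower bound uses a standard form of expansion.

**Lemma 12.** *For every $0<\delta<1$ there is an integer $\Delta$ such that, for every $m$, some graph on $m$ vertices with degrees at most $\Delta$ has at least $\delta m/2$ edges between any two disjoint sets of size at least $\delta m$.*

*Proof.* Take $\lceil8/\delta^2\rceil$ independent random permutations and join each vertex to its images, ignoring loops and repeated edges. Fix two disjoint sets of size at least $\delta m/2$. A single permutation maps nothing from the first into the second with probability at most $(1-\delta/2)^{\delta m/2}\le e^{-\delta^2m/4}$. So no edge joins them with probability at most $e^{-2m}$. There are at most $3^m$ such pairs, so in some outcome every pair is joined. Between two disjoint sets of size at least $\delta m$, we can then greedily choose a matching of size at least $\delta m/2$. □

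*Proof of Theorem 6.* Put $\delta=1/(2r^3)$ and take $\Delta$ from Lemma 12. The parameters satisfy
$$r\beta L=\delta D^L/2,\qquad rL\le\delta D. \tag{4}$$
Take a complete $D$-ary tree of depth $L$, and let $n_t$ be the number of leaves in the subtree at $t$. For each internal node $t$, let $\Gamma_t$ be a graph from Lemma 12 on those leaves.

The network has a root $y_\ell$ for each leaf $\ell$. For each internal node $t$ it also has $r$ disjoint **layers**. Each layer consists of

- a root $g$;
- for each edge $e$ of $\Gamma_t$, deterministic variables $s_e$ and $u_e$ with $g\to s_e\to u_e$;
- for each end $\ell$ of each $e$, a stochastic variable $c_{e,\ell}$ with parents $u_e$ and $y_\ell$.

Each $u_e$ has weight $D^L/n_t$, an integer between 1 and $\beta$. All other variables have weight $\beta$, so $k\ge\beta$.

*A good triangulation.* Let $U_t$ be the set of variables $u_e$ in layers of proper ancestors of $t$ such that $e$ has an end in the subtree at $t$. The ancestor $j$ levels up contributes weight at most $r\Delta n_t\cdot D^L/(n_tD^j)$, so $w(U_t)\le\beta$. Give an internal node $t$ the bag containing $U_t$ and all variables $g,s_e,u_e$ of its layers. Give a leaf $\ell$ the bag $U_\ell\cup\{y_\ell\}$, and attach to it the family of each $c_{e,\ell}$. This is a tree decomposition with bag costs at most $(r+1)\beta$.

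*The available edges.* Write $p\preceq v$ if $p=v$ or there is a directed path from $p$ to $v$ whose vertices after $p$ are deterministic. By induction on ancestral steps, every edge $pp'$ of $G^+$ has $p\preceq v$ and $p'\preceq v'$ for some edge $vv'$ of $G$. Hence, for $e=\ell\ell'$, the neighbors of $s_e$ in $G^+$ are among
$$g,\quad u_e,\quad y_\ell,\quad c_{e,\ell},\quad y_{\ell'},\quad c_{e,\ell'}. \tag{5}$$

Let $H$ be an elimination graph of $G+A\subseteq G^+$. We may assume that its width is less than $r\beta L$. Say that a layer **charges** a leaf $\ell$ if $K(y_\ell)$ contains one of its $s$ or $c$ variables. A maximal clique containing $K(y_\ell)$ then has a free variable of weight $\beta$ in that layer: either that variable or the root $g$. It suffices to find a leaf charged by at least $(r-2)L$ layers.

*Claim.* For any two layers of $t$, the set $F$ of leaves under $t$ charged by neither has fewer than $4\delta n_t$ members.

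Suppose not. By the usual balanced separator argument [10], $H$ has a maximal clique $Q$ such that each component of $H-Q$ holds at most half of the variables $y_\ell$, $\ell\in F$. (Assign each of them to one clique of a junction tree, and take a weighted centroid.) By the width assumption and (4), $Q$ holds fewer than $rL\le\delta n_t$ of them.

The components can be split into two groups that each hold at least $\delta n_t$ of these variables. If one component holds at least $\delta n_t$, take it alone; the others hold at least $|F|/2-\delta n_t$. Otherwise collect components until they hold between $\delta n_t$ and $2\delta n_t$; the others hold at least $|F|-3\delta n_t$.

By Lemma 12, at least $\delta n_t/2$ edges $e=\ell\ell'$ of $\Gamma_t$ have both ends in $F$, with $y_\ell$ and $y_{\ell'}$ in different components of $H-Q$.

Write $Q=K(v)$. At least one of the two layers does not contain $v$, and we work in that layer. For each of the edges $e$ just found, $u_e$ is adjacent to $y_\ell$ and $y_{\ell'}$, so $u_e\in Q$. If $u_e$ or $s_e$ were free in $Q$ for every such $e$, then by (4),
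$$\kappa(Q)\ge\frac{\delta n_t}{2}\cdot\frac{D^L}{n_t}=r\beta L,$$
contrary to assumption. So for one of these edges, $g$, $s_e$ and $u_e$ all lie in $Q\setminus\{v\}$.

By Theorem 2, $Q\setminus\{v\}$ is the neighborhood in $G+A$ of a set $M$ of vertices eliminated no later than $v$. Thus $s_e$ has a neighbor in $M$. By (5), this neighbor is $y_\ell$ or $c_{e,\ell}$ for an end $\ell$ of $e$. Either way, $y_\ell$ is in $M$ or adjacent to it. Since $y_\ell\notin Q$, it is in $M$, so it precedes $s_e$. There are three cases.

- The neighbor is $y_\ell$. Then $s_e\in K(y_\ell)$.
- The neighbor is $c_{e,\ell}$, and it precedes $y_\ell$. Eliminating it joins $y_\ell$ to $s_e$, so again $s_e\in K(y_\ell)$.
- The neighbor is $c_{e,\ell}$, and it follows $y_\ell$. Then $c_{e,\ell}\in K(y_\ell)$.

In each case the layer charges $\ell\in F$. This contradiction proves the claim.

By the claim, all but a fraction $\binom r2\cdot4\delta\le1/r$ of the leaves under $t$ are charged by at least $r-1$ layers of $t$. Summing over the $L$ levels, the average leaf is charged by at least $L(r-1)(1-1/r)\ge(r-2)L$ layers. □

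*Proof of Theorem 7.* Finiteness follows from Theorem 5. Its bound increases with $\omega$, so we may replace $\omega$ by $\theta=\log q$ or by $\theta=k$. For large $\theta$, take $\varepsilon=1/\log\log\theta$ and $b=\lceil\log\theta/(\log\log\theta)^3\rceil$. The factor multiplying $k$ becomes $(1+o(1))\log\theta/\log\log\theta$. This proves both upper bounds.

Now fix $r$ in Theorem 6. As $L\to\infty$, we have $\log\beta=(1+o(1))L\log L$. The largest $L$ with $2^\beta\le q$ is therefore $(1+o(1))\log\log q/\log\log\log q$. Since $\beta\le k\le(r+1)\beta$, we also have $L=(1+o(1))\log k/\log\log k$. The network has $k_{\rm pre}/k\ge L(r-2)/(r+1)$. Letting $r$ grow sufficiently slowly gives both lower bounds. □
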